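# Lifetime of Minimum-Norm CBF-Safe Controllers Under Fast Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-norm safe controller of a weak Control Barrier Function (CBF) can be discontinuous and still be bounded on the safe set. We ask how long such a controller keeps the state near the safe set when it is implemented by sample and hold. We study the double integrator with an energy-type CBF, a linear class-$\mathcal K$ function, an unconstrained input, and Poisson sampling of mean period $\tau$. Let $p$ be the ratio of the nominal acceleration to the braking deceleration at the point of discontinuity, and release the system from rest near that point. For $p>1$, we prove that the first violation of a small fixed size occurs at time $\tau^{-\kappa+o(1)}$, in probability as $\tau\to0$, where
$$\kappa=\frac1\pi\arctan\frac1{\sqrt p}<\frac14 .$$
The lower bound on this time holds for every $p>0$. By comparison, a Lipschitz controller that satisfies the CBF condition around a compact safe set lasts for a time exponential in $1/\tau$.

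## I. Introduction

Safety filters built from CBFs are designed in continuous time and run on computers, which solve the filter's quadratic program at discrete instants and hold the result. The usual expectation is that a controller that is bounded on the safe set will behave well if it is updated often enough. Alyaseen, Atanasov, and Cortés [1] located the possible discontinuities of the min-norm controller and gave a test for boundedness near them. Their bounded example, a double integrator confined to a disk, has a *weak* CBF, meaning that the CBF condition is feasible on the safe set but on no neighborhood of it. Since a sampled trajectory can leave the safe set slightly, it is natural to ask how much protection boundedness provides.

*Literature Review:* We refer to [2] for CBFs, to [3] for energy-based CBFs, and to [4] for the regularity of optimization-based controllers. Sampled-data safety has been obtained by modifying the CBF condition [5], [6], and by treating the hold error of a Lipschitz controller as a disturbance [7]. These results do not cover the unmodified filter at a discontinuity. The closest work is by Brunke et al. They report chattering and violations near states where the input drops out of the CBF condition, both in simulation and on a quadrotor [8]. They also show that a single hold can take a double integrator out of an ellipse, and propose a remedy using several CBFs [9]. To our knowledge, the time needed to produce a violation whose size does not shrink with the sampling period has not been studied.

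Poisson sampling is an established model of irregular updates [10]. Our proof uses the Lyapunov method for heavy-tailed random walks [11]. The formula for $\kappa$ is that of the classical harmonic exponent of a stable process on a half-line [12], [13]. What is new is the link between that process and the safety filter.

*Statement of Contributions:* In the setting described in the abstract, we first analyze the sampled trajectories near the discontinuity. Samples taken just outside the safe set at nearly zero velocity produce velocity kicks with symmetric tails of order $1/z$. The resulting displacements have asymmetric tails of order $z^{-1/2}$. We then prove that the time to a small fixed violation is at least $\tau^{-\kappa+o(1)}$ for all $p>0$, and that this exponent is exact for $p>1$. The exponent is independent of the CBF gain and tends to zero as $p\to\infty$. The violation occurs even though, almost surely, the quadratic program is feasible at every sample.

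*Notation:* We write $x_\pm=\max\{\pm x,0\}$ and $L=\log^2(1/\tau)$. A quantity is $O(\tau^\infty)$ if it is $O(\tau^n)$ for every $n$; an example is $e^{-L}$. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on $\tau$ or the current state. All estimates are for sufficiently small $\tau$.

## II. Problem Statement

Consider the system and barrier function
$$\dot x=v,\qquad \dot v=u\in\mathbb R,\qquad h(x,v)=-Q(x)-\tfrac12v^2, \tag{1}$$
where $Q\in C^3$, $Q(0)=0$, and $b\triangleq Q'$ satisfies $b(0)>0$. The safe set is $\mathcal C=\{h\ge0\}$. A linear $Q$ gives the braking-distance barrier for a wall at $x=0$, and a convex quadratic $Q$ gives an ellipse. With gain $\gamma>0$, the CBF condition is
$$\dot h=-v\,(b(x)+u)\ge-\gamma h. \tag{2}$$

Let $k(x,v)$ be a locally Lipschitz nominal controller that pushes toward the boundary, so that
$$p\triangleq k(0,0)/b(0)>0 .$$
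Let $u^*$ minimize $|u-k|$ subject to (2). This is the min-norm controller of [1] once $k$ is absorbed into the drift.

Rescaling time and length does not change $p$, so we assume $\gamma=b(0)=1$. Then
$$u^*=\begin{cases}\min\{k,\,-b+h/v\},&v>0,\\ \max\{k,\,-b+h/v\},&v<0,\\ k,&v=0,\ h\ge0.\end{cases} \tag{3}$$

On $\mathcal C$ the input $-b$ satisfies (2). Hence $u^*$ lies between $k$ and $-b$ and is locally bounded on $\mathcal C$. At $(x,0)$ with small $x>0$, no input satisfies (2), so the CBF is weak. The origin belongs to the set $\mathcal Z$ of [1], and $u^*$ is discontinuous there: it equals $p$ at the origin and $-b$ on $\partial\mathcal C\cap\{v>0\}$.

Let $0=t_0<t_1<\cdots$ have independent exponential gaps of mean $\tau$. We apply $u^*(x(t_i),v(t_i))$ on $[t_i,t_{i+1})$, starting from $(x_0,0)$ with $x_0\le0$ close to $0$. Almost surely $v(t_i)\ne0$ for all $i\ge1$. Indeed, a nonzero held input gives the next velocity a density, and a zero input preserves a nonzero velocity. The input is therefore always defined, and (2) holds at every sample.

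**Definition II.1 (Lifetime).** For $r>0$, the *lifetime* is $\sigma\triangleq\inf\{t\mid h(x(t),v(t))\le-r\}$. We say that the filter *fails* at time $\sigma$.

**Problem 1.** For a fixed small $r>0$, determine the growth of $\sigma$ as $\tau\to0$. •

## III. Sampled Safe Controllers: Reach of the Known Arguments

The standard estimates bound the error made in each hold. To apply them here, note that a gap longer than $\Delta$ begins before time $T$ with probability at most $(1+T/\tau)e^{-\Delta/\tau}$.

**Remark III.1 (Lipschitz Controllers Have Exponential Lifetime).** For a smooth system and CBF, suppose a Lipschitz feedback ensures $\dot h\ge-h$ on a compact set $\{h\ge-r\}$. If all gaps are at most $\Delta$, its sampled version satisfies $\dot h\ge-h-C\Delta$, so $h\ge-C\Delta$; cf. [7]. Fixing $\Delta<r/C$ gives $\mathbb P(\sigma\le e^{c/\tau})\to0$. •

A weaker guarantee holds if the controller is made bounded outside $\mathcal C$ as well.

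**Lemma III.2 (Lifetime of the Clipped Controller).** *Suppose $\{h\ge-r\}$ is compact and $|k|,|b|\le\bar u$ on it. Clipping $u^*$ to $[-\bar u,\bar u]$ does not change it on $\mathcal C$, and the clipped controller satisfies $\mathbb P(\sigma\le c/(\tau L))\to0$.*

*Proof.* The first claim holds because $u^*$ lies between $k$ and $-b$ on $\mathcal C$. Assume that all gaps are at most $\tau L$. During a hold that starts in $\mathcal C$, we have $h\ge-C\tau L$. At a sample with $h<0$, we have $v(b+u^*)<0$. Clipping is monotone and fixes $-b$, so $\dot h\ge0$ at that sample and $\dot h\ge-C\tau L$ during the hold. Thus $h(t)\ge-C\tau L(1+t)$ up to time $\sigma$. ∎

**Example III.3 (Disk with a Constant Push).** Take $Q(x)=x+x^2/2$ and $k\equiv3$. Up to a translation and a factor of $2$ in $h$, this is [1, Example III.4] with a nominal input added. The safe set is a unit disk, and $|u^*|\le3$ on it. Neither estimate above applies to $u^*$, which is unbounded just outside the disk. •

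## IV. Sampled Trajectories Near the Point of Discontinuity

We first describe the mechanism informally. Near the origin, the velocity chatters around zero. A sample with $x>0$ and a very small velocity $Y$ commands an input close to $-x/Y$. Holding this input produces a large speed $V$, in either direction with equal probability. A forward kick is braked at rate $1$ and moves the position by $V^2/2$. A backward kick is braked at rate $p$ and moves it by $-V^2/(2p)$. This section makes that picture precise.

Fix $\delta_0\in(0,1/20]$ and set $p_*=p(1-\delta_0)$ and $b^*=1+2\delta_0$. If $p>1$, take $\delta_0$ so small that
$$b^*+(b^*)^2/p_*<1+p<p_*+p_*^2/b^*. \tag{4}$$
Let $\mathcal N\subset[-\delta_0,\delta_0]^2$ be a square centered at the origin on which $b$ and $k/p$ lie in $[1-\delta_0,1+\delta_0]$. Assume $r,|x_0|\le r_0$, where $r_0$ is small in terms of $p$ and $\mathcal N$. We argue up to the exit time from $\mathcal N$, and check at the end of the section that no exit occurs.

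Since $h/v=-Q/v-v/2$, formula (3) gives on $\mathcal N$:
$$v<0:\quad k\le u^*\le\max\{k,\,2x_+/|v|\}; \tag{5a}$$
$$v>0:\quad -b-\tfrac v2-\tfrac{2x_+}{v}\le u^*\le k,\quad\text{and } u^*\le-b\text{ if }x\ge0; \tag{5b}$$
$$x>0,\ v\ne0:\quad u^*v<0,\quad |u^*|=\tfrac{Q(x)}{|v|}+O(1),\quad |u^*|\ge c\big(1+\tfrac x{|v|}\big). \tag{5c}$$

Fix $s\in(0,1/2)$ and $a\in(0,s/10)$. Put $\varepsilon=\tau^a$ and $\eta=x/\tau$, and define the *core*
$$K\triangleq\{|v|\le\beta(x)\},\qquad \beta(x)\triangleq\min\{x_+/\varepsilon,\ \varepsilon\sqrt{\tau x_+}\}.$$
For $x\le0$ the core is just the axis $v=0$. For $x>0$,
$$x/\beta=\max\{\varepsilon,\sqrt\eta/\varepsilon\},\qquad \beta\le\varepsilon\tau\sqrt\eta,\qquad \beta\beta'\le\varepsilon^2\tau. \tag{6}$$
By the last inequality, an input with $|u|\ge c$ crosses $\partial K$ transversally, in the direction given by its sign.

**Definition IV.1 (Blocks).** A *block* starts at time $0$ or at an entrance into $K$. It consists of a passage through $K$, which is instantaneous if $x\le0$, and the excursion that follows. It ends at the next entrance into $K$ or at $\sigma$. It is *upward* or *downward* according to the sign of the input held at its start. A block starting at $x>0$ is a *contact* block. A block starting at $x\le0$ is an *approach* block if it is upward and a *retreat* block if it is downward.

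For a given block, $x$, $\eta$ and $w$ denote the initial position, its rescaling, and the magnitude of the initial input. We write $D$ for the duration and $\Delta$ for increments over the block. Probabilities are conditional on the past. We also use the following quantities:

- $S$ is the event that a sample occurs during the passage.
- $U$ is the input held on leaving $K$.
- $\tau\xi$ is the time from leaving $K$ to the next sample.
- $V$ is the exit speed plus $|U|\tau\xi$.

By memorylessness, $\xi$ is a standard exponential variable independent of the passage. The input $U$ cannot bring the state back to $K$, so every block that ends in $K$ contains a sample outside $K$.

We *abort* a block, and stop the process, as soon as it contains a sample-free interval of length $\tau L$ or $L$ samples in its passage. We show below that this has probability $O(\tau^\infty)$. Aborted blocks and the event $\xi>L$ are discarded. Pathwise statements refer to the remaining outcomes, and additive errors $O(\tau^\infty)$ are not displayed.

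**Lemma IV.2 (Input at the Start of a Block).** *An excursion in $v>0$ is followed by a downward block, and one in $v<0$ by an upward block. Moreover:*

*(i) if $x>0$, then $c(1+\sqrt{\eta/L})\le w\le C(1+\sqrt\eta/\varepsilon)$;*

*(ii) if $\eta\le\varepsilon^4$, then $w\le b^*$ for a downward block and $p_*\le w\le2p$ for an upward block.*

*Proof.* The first block has $w=k(x_0,0)$. For a later block, let $(x,v)$ be the entrance point, $(x',v')\notin K$ the preceding sample, and $u$ the input computed there.

If $v'<0$, then $u>0$ by (5a). Suppose $v'>0$ and $u\ge0$. Then $x'<0$ by (5b), and the velocity does not decrease during the hold. Hence $x\le v\tau L<\varepsilon v$, which is impossible in $K$. So $uv'<0$ in all cases.

It follows that $|v'|\ge|v|=\beta(x)$ and $|x-x'|\le\tau L|v'|$. Replacing $x'$ by $x$ in $x'_+/|v'|$ or in $Q(x')/|v'|$ therefore costs $O(\tau L)$. Claim (ii) and the upper bound in (i) now follow from (5) and (6).

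If $x>0$, formula (3) likewise gives $w\ge c(1+x/|v'|)$. Since $|v'|\le\beta+w\tau L$, we obtain $w(\beta+w\tau L)\ge cx$. Thus $w\ge cx/\beta$ or $w^2\ge c\eta/L$, and (6) completes the proof. ∎

**Lemma IV.3 (Approach and Retreat Blocks).**

*(i) Along an approach block, $v(t)\le4x(t)_-+C\tau L$ and $x(t)\le C\tau^2L^2$. The block ends at a position of at least $-\tau L^2$, and*
$$\mathbb ED\le C\big(\tau+\varepsilon^{-2}\,\mathbb E\Delta\eta\big),\qquad \mathbb ED\le C\varepsilon^{-2}L^2. \tag{7}$$

*(ii) A retreat block has $\eta\ge-L^2$, $D\le C\tau L$, and $|v(t)|\le C\tau L$.*

*The filter does not fail in either type of block.*

*Proof.* (i) In this proof $(x,v)$ denotes the running state. A sample with $v\ge4x_-$ gives $u\le-b+h/v\le-1/2$, so $v-4x_-$ decreases throughout that hold. In any other hold, this quantity starts nonpositive and grows by at most $C\tau L$. This proves the bound on $v$.

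Once $x\ge0$, we have $v\le C\tau L$, and $u\le-1/2$ from the next sample on. Hence $x\le C\tau^2L^2$. These bounds give $-h\le C\tau^2L^2$, so the filter does not fail. By (5b) and (6), they also give $-b^*\le u\le2p$.

Let $\theta=1/(4+4p)$. At a sample with $v\le\theta x_-$, we have $h/v\ge b+k$, so $u=k$. Thus $v$ grows at rate at least $p_*$ until it reaches $\theta x_-$. From then on, $v\ge\theta x_--C\tau L$, by the same hold-by-hold argument as above. While $x_-\ge\tau L^2$, this yields $v\ge\theta x_-/2$. So the block reaches $x\ge-\tau L^2$ before it ends, and does so within time $C\log(1/\tau)$.

Divide the block into windows of length $C\tau$. By Lemma A.2, in each window there is conditional probability at least $c$ that the block terminates or that $\eta$ increases by $c\varepsilon^2\tau$. Since $\eta$ is increasing, the expected number of windows is at most $C(1+\mathbb E\Delta\eta/(\varepsilon^2\tau))$. This is the first bound in (7). Applying it from the first time that $\eta\ge-L^2$ gives the second.

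(ii) A retreat block follows an approach block, so $\eta\ge-L^2$. Its speed grows to $w\tau\xi\le C\tau L$ and then decreases at rate at least $p_*$. ∎

For a contact block, define
$$\lambda\triangleq Q(x)/w,\qquad V_0\triangleq C_0\,\tau L\,(1+\sqrt\eta/\varepsilon),$$
where $C_0$ is a large constant. Note that $V_0^2=o(x+\tau)$ uniformly in $x$.

**Lemma IV.4 (Law of the Kicks).** *Fix $M\ge1$. A contact block has the following properties, uniformly in its initial state.*

*(i) $\mathbb P(S)\le C\beta(x)/\tau$, and $V\le V_0$ outside $S$.*

*(ii) $\mathbb P(V>z)\le C\lambda/z$ for $z\ge V_0$. For $z\ge\sqrt{(x+\tau)/M}$ and either sign,*
$$\mathbb P(\pm U>0,\ V>z)=(1+o(1))\,\lambda/z\qquad(\tau\to0).$$

*(iii) Throughout the block, $|x(t)-x|\le C\max\{V,V_0\}^2$. Also, $\mathbb ED\le C(V_0+\lambda L)$.*

*(iv) If $V^2/(x+\tau)\in[1/M,M]$, then, uniformly as $x+\tau\to0$, the ratio $\Delta x/V^2$ tends to $1/2$ for $U>0$ and to $-1/(2p)$ for $U<0$.*

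*(v) The filter fails if $V>2\sqrt r$. If $x\le r/4$, it can fail only if $V\ge c$.*

*Proof.* Write $\beta=\beta(x)$. All inputs held in the passage have magnitude at least $c$, by Lemma IV.2 and (5c). During a hold, the position changes by the increment of $v^2/(2u)$. In $K$ this is a relative change of $O(\tau)$. So the position and the width of the core stay constant up to a factor $1+O(\tau L)$ during the passage.

Lemma IV.2 and (6) give $\beta/(w\tau)\le C\varepsilon\sqrt L\to0$. Hence the velocity at the first sample has density $(1+o(1))/(w\tau)$ across the core.

After any sample in $K$, (5c) and (6) give $\beta/(|u|\tau)\le C\varepsilon^2$. The next sample therefore has velocity density at most $C\varepsilon^2/\beta$, and belongs to the same passage with probability at most $C\varepsilon^2$. Summing a geometric series, all samples after the first contribute a density $O(\varepsilon^2/(w\tau))$.

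On $S$, let $Y$ be the velocity at the last sample of the passage. We have shown that $|Y|\le2\beta$, and that the density of $Y$ is at most $C/(w\tau)$ everywhere and equals $(1+o(1))/(w\tau)$ on $[-\beta/2,\beta/2]$. Outside $S$ we have $|U|=w$. This proves (i).

On $S$, (5c) shows that $U$ and $Y$ have opposite signs and that
$$V=(1+o(1))\frac{\tau\xi\,Q(x)}{|Y|}+O(\beta+\tau L).$$
The last term is at most $V_0/2$. For $z\ge\sqrt{(x+\tau)/M}$ we have $V_0=o(z)$ and $\tau LQ(x)/z=o(\beta)$. Integrating first over $Y$ and then over $\xi$, and using $\mathbb E\xi=1$, proves (ii).

The passage lasts at most $\tau$ and moves the position by at most $CL\beta^2\le CV_0^2$. The speed then rises to $V$ and falls again, both at rate at least $c$, by (5a) and (5b). This gives the bound on the position in (iii).

In particular, $-h\le2x+C\max\{V,V_0\}^2$, which gives the second claim of (v). While the speed rises, the position stays above $-\tau L$. So $-h$ reaches $r$ before the speed reaches $2\sqrt r$, which is the first claim of (v). We conclude that $D\le C\tau L+C\min\{V,1\}$, and (ii) gives the bound on $\mathbb ED$.

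In the situation of (iv), the filter does not fail. The passage and the rise in speed move the position by $O(V_0^2+V\tau L)=o(V^2)$. During braking, the position is $O(V^2)$. By (5a) and (5b), as long as the speed exceeds $V^{3/2}$, the held input is $-1+o(1)$ if $U>0$ and $p+o(1)$ if $U<0$. Lower speeds contribute $O(V^3)$ to the displacement. Finally, the block ends at speed $O(\varepsilon\sqrt\tau\,V)=o(V)$. Integrating $dx=v\,dv/u$ proves (iv). ∎

We can now justify the two conventions made above. First, before failure a contact block satisfies $|v(t)|\le2\sqrt r$ and $-3r/p\le x(t)\le2r$. Together with Lemma IV.3, this keeps the state in $\mathcal N$ when $r_0$ is small. The choice of $r_0$ is independent of $s$ and $a$.

Second, a block contains $1+\mathbb ED/\tau=O(\tau^{-2})$ holds on average, and each exceeds $\tau L$ with probability $e^{-L}$. A passage contains $L$ samples with probability at most $(C\varepsilon^2)^{L-1}$. So a block is aborted with probability $O(\tau^\infty)$.

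## V. Lifetime of the Min-Norm Safe Controller

Lemma IV.4 points to the generator of an asymmetric $1/2$-stable process,
$$\mathcal A\Phi(\eta)\triangleq\int_0^\infty\big[\Phi(\eta+\zeta)+\Phi(\eta-\zeta/p)-2\Phi(\eta)\big]\,\zeta^{-3/2}\,d\zeta .$$
Let $\kappa=\pi^{-1}\arctan(p^{-1/2})$ and assume $s\ne\kappa$. Lemma A.1 provides a positive increasing $C^2$ function $\Phi$, equal to $(1+\eta)^s$ for $\eta\ge-1/2$, such that
$$c\le(1+|\eta|)^2\,\Phi'(\eta)\le C\quad(\eta\le1),\qquad |\Phi''|\le C\Phi'\ \text{ on }\mathbb R, \tag{8a}$$
$$|\Phi(\eta+\zeta)-\Phi(\eta)|\le C|\zeta|^s\quad(\eta,\zeta\in\mathbb R), \tag{8b}$$
$$|\Phi(\eta+\zeta)-\Phi(\eta)|\le C(1+\eta)^{s-1}|\zeta|\quad(\eta\ge0,\ \zeta\in\mathbb R), \tag{8c}$$
$$\operatorname{sgn}(s-\kappa)\,\mathcal A\Phi(\eta)\ge c\,(1+\eta)^{s-1/2}\quad(\eta\ge0). \tag{8d}$$

At the start of each block, define
$$\Lambda\triangleq\begin{cases}\Phi(\eta+(1+p)\tau),&\text{if the block is upward},\\ \Phi(\eta),&\text{if it is downward}.\end{cases}$$
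These values are at most $\tau^{-s}$. Set $\Lambda=B\tau^{-s}$ at failure, where $B\ge1$ is a constant, and $\Lambda=0$ at an abort. The shift by $(1+p)\tau$ spreads the net gain of one chattering cycle over its two halves.

**Lemma V.1 (Drift Due to Chattering).** *If $p>1$, every block with $\eta\le\varepsilon^4$ satisfies $\mathbb E[\Delta\Lambda\mid S^c]\ge c\tau\Phi'(\eta)$.*

*Proof.* On $S^c$, the position stays below $2\varepsilon^4\tau$, where the core has width $O(\varepsilon^3\tau)$. After leaving $K$, the state accelerates at rate $w$ for time $\tau\xi$. By (5) and (6), the subsequent deceleration is at most $b^*$ when $v>0$ and at least $p_*$ when $v<0$. Therefore
$$\Delta\eta\ge\tfrac12\tau\xi^2(w+w^2/b^*)-o(\tau)\quad\text{for an upward block},$$
$$\Delta\eta\ge-\tfrac12\tau\xi^2(w+w^2/p_*)-o(\tau)\quad\text{for a downward block}.$$

The next block has the opposite direction. So the shift contributes $-(1+p)\tau$ in the first case and $(1+p)\tau$ in the second.

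Now use $\mathbb E\xi^2=2$, Lemma IV.2(ii), and (4). In both cases the argument of $\Phi$ increases by at least $\tau X$, where $\mathbb EX\ge c$ and $|X|\le CL^2$. Monotonicity, Taylor's formula, and (8a) give the lower bound $\Phi'(\eta)(c\tau-C\tau^2L^4)$. ∎

For a contact block, set
$$m\triangleq\lambda\tau^{-1/2}(1+\eta)^{s-1/2}=\lambda\tau^{-s}(x+\tau)^{s-1/2}\ \ge\ \lambda\tau^{-s}.$$

**Lemma V.2 (Drift Due to Kicks).** *There is $x_1\in(0,r/4]$, independent of $\tau$, such that the following hold.*

*(i) If $s<\kappa$ and $B=1$, every contact block with $x\le x_1$ satisfies $\mathbb E[\Delta\Lambda;\,V>V_0]\le-cm$.*

*(ii) If $s>\kappa$ and $B$ is large enough, every contact block satisfies $\mathbb E[\Delta\Lambda;\,V>V_0]\ge cm$.*

*Proof.* The shift in $\Lambda$ affects the expectation by at most $C\tau\,\mathbb P(V>V_0)\le C\lambda=o(m)$, so we ignore it.

First take $B=1$ and $x$ small, and split according to the size of $V$. By Lemma IV.4(ii)–(iii) and (8c), the range $V_0^2<V^2<(x+\tau)/M$ contributes, in absolute value, at most
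$$C(1+\eta)^{s-1}\tau^{-1}\lambda\sqrt{(x+\tau)/M}=CM^{-1/2}m. \tag{9}$$
For $V^2>M(x+\tau)$, (8b) gives $|\Delta\Lambda|\le C(V^2/\tau)^s$. This remains true at failure, by Lemma IV.4(v). Since $s<1/2$, this range contributes at most
$$C\lambda\tau^{-s}\big(M(x+\tau)\big)^{s-1/2}=CM^{s-1/2}m. \tag{10}$$

In the middle range, Lemma IV.4(iv) and (8b) let us replace $\Delta\eta$ by $V^2/(2\tau)$ or $-V^2/(2p\tau)$, according to the sign of $U$. For fixed $M$, the cost is $o(m)$ as $x+\tau\to0$. The resulting integrands are monotone in $V$ and are $O((1+\eta)^s)$. Integration by parts and Lemma IV.4(ii) then let us replace the law of $V$, for each sign, by $\lambda\,dz/z^2$, again at cost $o(m)$.

This measure also obeys the bounds (9) and (10) outside the middle range. Substituting $\zeta=z^2/(2\tau)$ gives
$$\Big|\,\mathbb E[\Delta\Lambda;V>V_0]-\frac{\lambda}{\sqrt{8\tau}}\,\mathcal A\Phi(\eta)\Big|\le\big(CM^{s-1/2}+o(1)\big)\,m .$$
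Choose $M$ large and then $x_1$ small. By (8d), this proves (i). It also proves (ii) for $x\le x_1$, because increasing $B$ can only increase $\Delta\Lambda$.

Now let $x>x_1$, so that $m\le C\lambda\tau^{-s}$. Outcomes without failure contribute at least $-Cm$, by (9) and (10) with $M=1$. The event $V>2\sqrt r$ has probability at least $c\lambda$ and forces failure. Every failure gives $\Delta\Lambda\ge(B-1)\tau^{-s}$. A large $B$ therefore yields (ii). ∎

We can now answer Problem 1.

**Theorem V.3 (Lifetime Under Poisson Sampling).** *Consider the Poisson-sampled filter of Section II with $p>0$, and let $\kappa=\pi^{-1}\arctan(p^{-1/2})$. There is $r_0>0$ such that the following hold for every $r\in(0,r_0]$, every initial state $(x_0,0)$ with $-r_0\le x_0\le0$, and every $\delta>0$.*

*(i) For all sufficiently small $\tau$ and all $T\ge0$,*
$$\mathbb P(\sigma\le T)\le(1+T)\,\tau^{\kappa-\delta}.$$

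*(ii) If $p>1$, then $\mathbb P(\sigma\ge\tau^{-\kappa-\delta})\to0$ as $\tau\to0$.*

*In particular, for $p>1$,*
$$\frac{\log\sigma}{\log(1/\tau)}\longrightarrow\frac1\pi\arctan\frac1{\sqrt p}\qquad\text{in probability}.$$

*Proof.* We begin with the part of a contact block that Lemma V.2 does not cover. If $V\le V_0$ and the filter does not fail, Lemma IV.4(iii) and (8c) give
$$|\Delta\Lambda|\le C\tau L^2(1+\sqrt\eta/\varepsilon)^2(1+\eta)^{s-1}. \tag{11}$$

Suppose $\eta>\varepsilon^4$. Lemma IV.2(i) gives $w\le C\sqrt{1+\eta}/\varepsilon$, so
$$m\ge c\,\varepsilon^5\sqrt\tau\,(1+\eta)^s. \tag{12}$$
The right side of (11) is then at most $C\sqrt\tau L^2\varepsilon^{-7}m=o(m)$. Since $1+\eta\le1/\tau$, we also have $V_0\le CL\varepsilon^{-6}\tau^sm=o(m)$. Thus $\mathbb ED=o(m)$ by Lemma IV.4(iii).

Suppose $0<\eta\le\varepsilon^4$. The right side of (11) is at most $C\tau L^2$. Since $\mathbb P(S)\le C\varepsilon^3$, the event $S\cap\{V\le V_0\}$ contributes $o(\tau)$ to $\mathbb E\Delta\Lambda$. In this case $\mathbb ED\le CL(\tau+m)$.

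(i) Choose a positive $s\in(\kappa-\delta,\kappa)$ and take $B=1$. Stop at failure, at an abort, or at the start of the first block that begins after time $T$ or at a position $x>x_1$.

By Lemma V.2(i) and the estimates above, every contact block before stopping has $\mathbb E\Delta\Lambda\le C\tau L^2$. A retreat block has $\Delta\Lambda\le C\tau$, because the position decreases. Every completed block contains a sample, so the expected number of blocks begun by time $T$ is at most $1+T/\tau$.

Along an approach block, Lemma IV.3 and (8a) give
$$\tfrac d{dt}\Phi(\eta(t))\le\Phi'(\eta(t))\,\big(4\eta(t)_-+CL\big)\le CL .$$
The approach blocks completed by time $T$ therefore add at most $CLT$ to $\Lambda$. One that straddles $T$ adds at most $C$.

Summing, the stopped value of $\Lambda$ has mean at most $CL^2(1+T)$. If $\sigma\le T$ and there is no abort, this value is at least $x_1^s\tau^{-s}$. Markov's inequality gives
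$$\mathbb P(\sigma\le T)\le CL^2(1+T)\tau^s+(1+T/\tau)\,O(\tau^\infty),$$
which proves (i).

(ii) Choose $s\in(\kappa,1/2)$ and $a\in(0,s/10)$ with $s+3a<\kappa+\delta$. Take $B$ as in Lemma V.2(ii). We claim that every block satisfies
$$\mathbb E\Delta\Lambda\ge c\tau^3,\qquad \mathbb ED\le\varepsilon^{-3}\,\mathbb E\Delta\Lambda. \tag{13}$$

*Contact blocks.* Failure never decreases $\Lambda$. If $\eta>\varepsilon^4$, Lemma V.2(ii) and (11) give $\mathbb E\Delta\Lambda\ge cm$. If $\eta\le\varepsilon^4$, Lemmas V.1 and V.2(ii) give $\mathbb E\Delta\Lambda\ge c(\tau+m)$. In both cases (13) follows from (12) and the duration bounds above.

*Retreat blocks.* Lemmas IV.3 and V.1 give $\mathbb E\Delta\Lambda\ge c\tau L^{-4}$ and $D\le C\tau L$.

*Approach blocks.* Lemma V.1 gives $\mathbb E\Delta\Lambda\ge c\tau\Phi'(\eta)\ge c\tau^3$. Writing $\Delta\Phi$ for the increment of $\Phi(\eta)$, we also have $\Delta\Lambda\ge\Delta\Phi-C\tau\Phi'(\eta)$. Hence
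$$\tau\Phi'(\eta)+\mathbb E\Delta\Phi\le C\,\mathbb E\Delta\Lambda .$$
If $\eta\ge-2L^2$, then $\Phi'\ge cL^{-4}$ along the block, and we use the first bound in (7). If $\eta<-2L^2$, the block traverses $[-2L^2,-L^2]$, so $\Delta\Phi\ge cL^{-2}$, and we use the second. Either way, $\mathbb ED\le C\varepsilon^{-2}L^4\,\mathbb E\Delta\Lambda$. This proves (13).

Now sum (13) over the blocks up to failure or abort, using $0\le\Lambda\le B\tau^{-s}$. The first inequality bounds the expected number of blocks by $C\tau^{-4}$. So the process stops almost surely, and it does so by an abort with probability $O(\tau^\infty)$. The second inequality bounds the expected stopping time by $B\tau^{-s-3a}$. Markov's inequality proves (ii). ∎

We return to Example III.3, where $p=3$ and $\kappa=1/6$. For small $r$ and a release from rest near the origin, the lifetime is $\tau^{-1/6+o(1)}$. At the level of exponents, doubling it requires sampling 64 times faster. The clipped controller of Lemma III.2 agrees with $u^*$ on the entire safe set, yet its lifetime is at least $\tau^{-1+o(1)}$. Hence the restriction of a controller to $\mathcal C$ does not determine even the exponent of its lifetime.

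**Remark V.4 (Tuning the Gain Does Not Change the Exponent).** It is shown in [1] that the class-$\mathcal K$ function has no effect on the boundary points where $u^*$ may be discontinuous. Theorem V.3 gives a dynamic counterpart for linear class-$\mathcal K$ functions, since $\kappa$ does not depend on $\gamma$. It is also independent of $r$ and of the higher derivatives of $Q$. •

**Remark V.5 (Role of the Condition $p>1$).** This condition enters only through Lemma V.1. A chattering cycle with inputs $p$ and $-1$ moves the position on average by $\tau^2(1+p)(p-1/p)$. This points out of the safe set exactly when $p>1$. For $p\le1$ we prove only the lower bound on the lifetime, and we do not claim that it is sharp. •

## VI. Conclusions

For the Poisson-sampled min-norm filter of a double integrator with an energy-type CBF and an unconstrained input, we have found the lifetime exponent near a bounded discontinuity when the nominal push exceeds the braking rate. The exponent is below $1/4$ and can be arbitrarily small. The cause lies in the values of the controller just outside the safe set. When $\{h\ge-r\}$ is compact, clipping those values raises the exponent to at least one. Periodic sampling, the case $p\le1$, and systems with several inputs remain open.

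## Appendix

The first lemma constructs the test function of Section V. The integral it evaluates is classical, and we include the computation for completeness.

**Lemma A.1 (Test Function).** *For $s\in(0,1/2)\setminus\{\kappa\}$, there is a positive increasing $\Phi\in C^2(\mathbb R)$ that equals $(1+\eta)^s$ for $\eta\ge-1/2$ and satisfies (8).*

*Proof.* Let $\Phi_0(\eta)=(1+\eta)_+^s$, and let $\mathsf B$ be Euler's beta function. Scaling and integration by parts give, for $\eta\ge0$,
$$\mathcal A\Phi_0(\eta)=2s\,(1+\eta)^{s-1/2}\Big[\mathsf B\big(\tfrac12,\tfrac12-s\big)-p^{-1/2}\,\mathsf B\big(\tfrac12,s\big)\Big].$$
By the reflection formula,
$$\frac{\mathsf B(\frac12,\frac12-s)}{\mathsf B(\frac12,s)}=\frac{\Gamma(\frac12-s)\,\Gamma(\frac12+s)}{\Gamma(s)\,\Gamma(1-s)}=\tan\pi s .$$
So $\Phi_0$ satisfies (8d).

For $\mu\in(0,1/2)$, keep $\Phi_0$ on $[-1+\mu,\infty)$. Extend it to the left as a positive $C^2$ function $\Phi$ with $\Phi'>0$ that equals a constant multiple of $1/|\eta|$ near $-\infty$. Then $|\Phi-\Phi_0|\le\mu^s$, and for $\eta\ge0$,
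$$|\mathcal A\Phi-\mathcal A\Phi_0|(\eta)\le\mu^s\int_{p(\eta+1/2)}^\infty\zeta^{-3/2}\,d\zeta\le C\mu^s(1+\eta)^{-1/2},$$
with $C$ independent of $\mu$. Thus (8d) persists for small $\mu$.

Properties (8a) and (8b) follow from the construction. Property (8c) follows from the mean value theorem when $|\zeta|\le(1+\eta)/2$, and from (8b) otherwise. ∎

The second lemma shows that an approach block cannot stall at a very small velocity. Its proof uses only the pathwise bounds of Lemma IV.3.

**Lemma A.2 (Progress in an Approach Block).** *From any time in an approach block, with conditional probability at least $c$, within time $C\tau$ the block terminates or the position increases by $c\varepsilon^2\tau^2$.*

*Proof.* The input is bounded, so it suffices to show that the block terminates or the velocity reaches $\varepsilon\tau$. A sample occurs within time $\tau$ with probability $1-e^{-1}$. We may therefore start at a sample with velocity $0<v<\varepsilon\tau$ and input $u$.

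*Case 1: $u\le-v/\tau$ or $u\ge\varepsilon$.* A gap longer than $\tau$ either ends the block or brings the velocity to $\varepsilon\tau$.

In the remaining cases $u<\varepsilon<k$. The constraint is then active, and $h=v(b+u)$.

*Case 2: $v/\tau<u<\varepsilon$.* After a gap of length in $[\tau,2\tau]$, the velocity has at least doubled and $h$ has decreased. The next input is at most $-(1-\delta_0)+(1+\delta_0+\varepsilon)/2\le-1/4$. So either the velocity has reached $\varepsilon\tau$, or we are in Case 1.

*Case 3: $|u|\le v/\tau$.* Put $\omega=u+v$ and $\varphi=h-bv+v^2$. At every sample where the constraint is active, $\omega=\varphi/v$. While $u$ is held for a time $t\le\tau/2$, the velocity $v_t=v+ut$ stays in $[v/2,3v/2]$, and
$$\dot\varphi=-b\,(\omega+ut)+uv_t-b'v_t^2,\qquad \ddot\varphi=-bu+O(u^2+v^2).$$
If $|\omega|\ge\tau v$, then $|u|\le|\omega|+v$ gives $|ut|\le(1+\tau)|\omega|/2$. The last two terms of $\dot\varphi$ are $O(\varepsilon|\omega|)$, so $|\dot\varphi|\ge|\omega|/4$. If $|\omega|<\tau v$, then $u=-v(1+O(\tau))$, so $\ddot\varphi\ge v/2$.

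On an interval where $|\dot\varphi|\ge A$, the set $\{|\varphi|\le y\}$ has measure at most $2y/A$. Where $\ddot\varphi\ge A$, it has measure at most $C\sqrt{y/A}$. In both situations, therefore,
$$|\varphi|\ge c\tau\max\{|\omega|,\tau v\}$$
on a subset of $[0,\tau/2]$ of measure at least $\tau/4$. The next sample falls in this subset with probability at least $c$. If that sample is again in Case 3, its value $\omega'$ satisfies
$$|\omega'|\ge c\max\{|\omega|/\varepsilon,\ \tau^2\}.$$

In Case 3 we always have $|\omega|\le2\varepsilon$. Since $\varepsilon=\tau^a$, this step can be repeated at most $1+3/a$ times. Hence, with probability at least $c$, within a bounded number of gaps the block terminates, the velocity reaches $\varepsilon\tau$, or we arrive at Case 1 or Case 2. ∎
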